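# Network Navigation with Online Delays has Approximation Threshold $2^x$ under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Travelers in public transport often learn of a delay only when they reach a station. Depian et al. modeled this as a game against an adversary who may delay $x$ connections. They proved the game PSPACE-complete and asked whether it is fixed-parameter tractable in $x$. We determine how much resilience an efficient algorithm can provide. For every fixed $\alpha>2$, a polynomial-time algorithm guides the traveler through any $x$ delays, provided that some strategy withstands $\alpha^x$ delays. For $1<\alpha<2$ no polynomial-time algorithm does so, unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\kappa})}$ for some $\kappa>0$. Unless FPT = W[1], no computable function of order $2^{o(x)}$ can replace $\alpha^x$, even in fixed-parameter time. In particular, the game is W[1]-hard with respect to $x$.

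**Keywords:** temporal paths; robust connections; approximation threshold; parameterized complexity

## 1 Introduction

A late train can make a traveler miss a connection, and the replacement connection may be late as well. A journey planner should therefore offer a strategy that reaches the destination despite several delays.

Depian, Kern, Röder, Terziadis and Wallinger [De23] formalized this task as the Robust Connection Game. Whenever the traveler reaches a station, an adversary may delay some of the departures from it, up to $x$ over the whole journey. The traveler then picks the next connection. Depian et al. showed that deciding the winner is PSPACE-complete and gave an algorithm whose exponent grows linearly with $x$. They asked whether $x$ can be removed from the exponent.

Their result leaves open what an efficient planner can promise. Suppose that a perfect traveler could withstand $r$ delays in a given network. How many delays can be withstood with polynomial computing time? It is not even clear that this number grows with $r$.

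We show that, under a complexity assumption, the answer is $\log_2 r$ up to a factor arbitrarily close to one. Say that an algorithm has *guarantee* $g$ if it withstands $x$ delays whenever some strategy withstands $g(x)$ delays.

- For every fixed $\alpha>2$, guarantee $\alpha^x$ can be achieved in polynomial time on all networks (Theorem 3.7).
- For $1<\alpha<2$, guarantee $\alpha^x$ cannot be achieved in polynomial time, unless the Satisfiability Hypothesis of Stearns and Hunt fails (Theorem 4.9).
- Unless FPT = W[1], no computable guarantee $2^{o(x)}$ can be achieved in fixed-parameter time (Theorem 4.8). The case $g(x)=x$ answers the question of Depian et al. in the negative.

All three statements hold both for playing the game and for the corresponding decision problem. The algorithm also handles delay lengths that differ between connections.

**Related work.** Füchsle et al. [Fü22b] give polynomial-time algorithms when all delays are known before departure, and when each delay is revealed only after boarding. Their first algorithm computes a minimum cut in a time-expanded graph, and we use weighted cuts of this kind as a subroutine. In [Fü22a] they study routes that are fixed in advance. In the Canadian Traveller Problem [PY91, BS91] and its temporal version [Be24], edges are blocked rather than delayed, and a revealed status is final. We are not aware of an earlier approximation guarantee for the game of [De23].

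Guarantees that are functions of the optimum are studied in parameterized approximation [Ma08, CHK13]. An example with a similar dependence on the past is the $\sqrt{\mathrm{OPT}}$-approximation for collecting distinct labels along a path [CNV17].

Our reductions use three ideas from earlier work. Forcing a delay by threatening an escape, and returning later to board the delayed arc, is the mechanism of [De23]. Lemma 4.4 is a simplified form of the agreement argument of Dinur and Manurangsi [DM18]. The weights in Lemma 4.5 resemble those used for binary search with lies [Ri80].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the encoding length of an instance $I$ by $|I|$.

**Temporal graphs.** A temporal graph $G=(V,E)$ has $m$ arcs. Each arc $e$ has a tail, a different head, a time label $t(e)>0$, and a traversal time $\lambda(e)>0$. We put $\mathrm{arr}(e)=t(e)+\lambda(e)$. These symbols always refer to the undelayed schedule. Arcs $e_1,\dots,e_r$ form a *temporal walk* if $\mathrm{head}(e_i)=\mathrm{tail}(e_{i+1})$ and $\mathrm{arr}(e_i)\le t(e_{i+1})$ for all $i<r$.

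**Complexity assumptions.** We use the *Satisfiability Hypothesis* (SH) [SH90] in the following form: there is no $\kappa>0$ such that 3-SAT with $N$ clauses can be decided deterministically in time $2^{O(N^{1-\kappa})}$. We do not assume the Exponential Time Hypothesis. The subexponential algorithms for 3-SAT reported in 2026 do not save a fixed power in the exponent, so they leave SH open. See Molter [Mo26, Section 1.1] for this and for equivalent formulations.

### 2.1 The Robust Connection Game

An instance of Robust Connection Game (RCG) is a tuple $I=(G,s,z,x,\delta)$. The traveler starts at $s$ at time 1. A round at vertex $v$ and time $t$ has two steps.

1. The adversary may delay any arcs $e$ with tail $v$ and $t(e)\ge t$ that are not yet delayed. This permanently postpones their departure and arrival by $\delta$. At most $x$ arcs may be delayed during the game.
2. The traveler traverses an arc with tail $v$ whose current departure time is at least $t$.

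The traveler wins on reaching $z$ and loses if no arc is available. No arc can be traversed twice, so a play has at most $m$ moves. We assume that $s\ne z$ and that no arc leaves $z$.

Let $\beta\in\{0,\dots,m\}\cup\{\infty\}$ be the least budget with which the adversary has a winning strategy. The traveler wins against budget $x$ if and only if $x<\beta$. For a function $g$ with $g(x)\ge x$ we consider the following problem.

> **$g$-Gap RCG**
> *Input:* An instance $(G,s,z,x,\delta)$.
> *Task:* Accept if $\beta>g(x)$, and reject if $\beta\le x$.

A *$g$-navigator* is a deterministic algorithm that computes the traveler's next move from the instance and the play so far. Whenever $\beta>g(x)$, it must win against every adversary with budget $x$. We write $g_\alpha(x)=\max\{x,\alpha^x\}$.

## 3 Approximating Robust Connection Game in Polynomial Time

The set of delayed arcs affects the rest of a play in two ways. First, the traveler may return to a delayed arc after its scheduled departure, and so gain a second attempt at reaching $z$. We therefore price each delay by the cost of defeating this attempt. Second, an arc that has been delayed once costs the adversary nothing later. We account for this with minimum cuts and by remembering a constant number of arcs.

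Fix an integer $c\ge3$ and call a set of arcs *small* if it has at most $c$ elements. A *position* is a pair of a vertex and a time. We need only the position $(s,1)$ and, for each arc $e$, the positions
$$e^0=(\mathrm{head}(e),\mathrm{arr}(e)),\qquad e^1=(\mathrm{head}(e),\mathrm{arr}(e)+\delta).$$
For $p=(v,t)$ let $E_p=\{e\in E: t(e)\ge t\}$. A *route* from $p$ is a temporal walk $e_1,\dots,e_r$ from $v$ to $z$ with $t(e_1)\ge t$. Its *stops* are $e_1^0,\dots,e_r^0$.

We define values $\Psi(p,S)$ for positions $p$ and small sets $S$, in order of decreasing time. The *weight* of an arc is $w(e)=\Psi(e^1,\emptyset)$, and $w(X)=\sum_{e\in X}w(e)$. If $p$ is at $z$, then $\Psi(p,S)=\infty$. Otherwise, a *plan* at $p$ is a triple $(X,Y,\theta)$ with $Y\subseteq X\subseteq E_p$, $Y$ small, and $\theta\ge1$ real, such that

> every route from $p$ uses an arc of $X$ or has a stop $p'$ with $\Psi(p',Y)\le\theta$.

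We set
$$\Psi(p,S)=\min\{\theta+w(X\setminus S) : (X,Y,\theta)\text{ is a plan at }p\}.$$
The right-hand side refers only to positions strictly later than $p$. The triple $(E_p,\emptyset,1)$ is always a plan. It suffices to consider $\theta=1$ and the finite values $\Psi(p',Y)$, so the minimum exists and is a positive integer or $\infty$. Let $\Psi_0=\Psi((s,1),\emptyset)$.

**Observation 3.1.** *Let $S$ and $S'$ be small.*

*(i) $\Psi(p,S)\le\Psi(p,S')+w(S'\setminus S)$.*

*(ii) Let $p$ not be at $z$, let $S\subseteq L\subseteq E$, and let $\theta\ge1$. If every route from $p$ uses an arc of $L$ or has a stop $p'$ with $\Psi(p',S)\le\theta$, then $\Psi(p,S)\le\theta+w(L\setminus S)$.*

*Proof.* Part (i) follows from $X\setminus S\subseteq(X\setminus S')\cup(S'\setminus S)$. For (ii), note that $\Psi(p',S)$ depends only on $S\cap E_{p'}$, and $E_{p'}\subseteq E_p$ for every stop $p'$. Hence $(L\cap E_p,S\cap E_p,\theta)$ is a plan. ∎

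**Lemma 3.2.** *All values $\Psi(p,S)$ and optimal plans can be computed in time $|I|^{O(c)}$.*

*Proof.* For each $p$ and $S$, try all small $Y\subseteq E_p$ and all $O(m)$ candidates for $\theta$. The arcs of $Y\cup(S\cap E_p)$ go into $X$, at cost $w(Y\setminus S)$. Delete them from $E_p$, together with all arcs $e$ such that $\Psi(e^0,Y)\le\theta$.

It remains to find a lightest set of arcs that meets all surviving routes. This is a minimum vertex cut in the digraph whose vertices are the surviving arcs, in which $e$ points to $f$ if $f$ can follow $e$ in a temporal walk.

A finite value at $p$ is at most $m+1$ times the maximum of 1 and the finite values at later positions. Hence all numbers have $O(m\log m)$ bits. ∎

We first turn the plans into a strategy for the adversary.

**Lemma 3.3.** *If $\Psi_0$ is finite, then $\beta\le\Psi_0-1$.*

*Proof.* The adversary maintains a plan $(X,Y,\theta)$, initially an optimal one for $\Psi((s,1),\emptyset)$. In each round the adversary delays all undelayed arcs of $X$ that leave the current vertex and have not departed. After the traveler traverses an arc $e$, the plan is updated as follows.

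1. If $e$ was delayed, adopt an optimal plan for $\Psi(e^1,\emptyset)$.
2. If $e$ was not delayed and $\Psi(e^0,Y)\le\theta$, adopt an optimal plan for $\Psi(e^0,Y)$.
3. Otherwise keep the plan.

Let $B$ be the union of the sets $X$ of all plans adopted so far. It contains all delayed arcs. Put $w'(e)=1$ if $e$ has been traversed while delayed, and $w'(e)=w(e)$ otherwise. Consider the potential
$$\Pi=\theta+\sum_{e\in B}w'(e).$$
Initially $\Pi=\Psi_0$. In case 1, the old term $\theta$ disappears and $w'(e)$ drops from $w(e)$ to 1. The new plan adds at most $\Psi(e^1,\emptyset)=w(e)$, so $\Pi$ changes by at most $1-\theta\le0$. In case 2, we have $Y\subseteq B$, so $\Pi$ changes by at most $\Psi(e^0,Y)-\theta\le0$. Thus $|B|+1\le\Pi\le\Psi_0$ throughout, and budget $\Psi_0-1$ suffices.

The traveler cannot enter $z$ by a delayed arc. Such an arc would have had infinite weight and belonged to $B$, whereas $\Pi$ is finite. Suppose that the traveler enters $z$ by an undelayed arc. The arcs traversed since the current plan was adopted were all undelayed, so they form a route from the position of that plan. None of them lies in $X$, since it would have been delayed before boarding. No stop $p'$ has $\Psi(p',Y)\le\theta$, since case 2 did not occur and the last stop has value $\infty$. This contradicts the definition of a plan. ∎

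We now turn to the traveler. Put
$$\eta=2^{-c},\qquad \gamma=1-2\eta,\qquad b=1+1/\gamma,\qquad a=b/\gamma .$$
Since $\eta\le1/8$, we have $2<b<a\le2/\gamma^2\le2+16\eta$.

Let $D$ be the set of delayed arcs and let $j=x-|D|\ge0$. We build a set $L\subseteq D$ of *light* arcs. Start with $L=\emptyset$. While some $e\in D\setminus L$ has $w(e)\le a^jb^{|L|}$, add the first such arc in a fixed order. For the final set $L$ put
$$U=a^jb^{|L|},$$
and let $S$ consist of the last $\min\{c,|L|\}$ arcs added. The $i$-th last arc added weighs at most $Ub^{-i}$, and $1/(b-1)=\gamma$. This gives the following facts.

- (L1) Any set of at most $r$ arcs of $L$ weighs at most $\gamma U(1-b^{-r})$.
- (L2) $w(L\setminus S)\le\gamma Ub^{-c}\le\eta U$.
- (L3) $U-w(L)\ge Ub^{-|L|}\ge1$.
- (L4) $w(e)>U$ for all $e\in D\setminus L$.

Define $\mathrm{val}_D(p)=\Psi(p,S)+w(S)$. We call $p$ *good* for $D$ if $\mathrm{val}_D(p)>U$, and *fair* for $D$ if $\mathrm{val}_D(p)>(1-\eta)U$. Good positions are fair.

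**Lemma 3.4.** *If $p$ is good for $D$ and not at $z$, then some route from $p$ avoids $L$ and has only fair stops. Moreover, $e^1$ is good for every $e\in D\setminus L$.*

*Proof.* Let $\theta=U-w(L)$, which is at least 1 by (L3). If every route avoiding $L$ had a stop $p'$ with $\Psi(p',S)\le\theta$, then Observation 3.1(ii) would give $\mathrm{val}_D(p)\le\theta+w(L)=U$. So on some route avoiding $L$, every stop $p'$ satisfies
$$\mathrm{val}_D(p')>\theta+w(S)=U-w(L\setminus S)\ge(1-\eta)U.$$
For $e\in D\setminus L$, Observation 3.1(i) and (L4) give $\mathrm{val}_D(e^1)\ge\Psi(e^1,\emptyset)=w(e)>U$. ∎

**Lemma 3.5.** *Let $|D|<x$ and $f\in E\setminus D$. If $p$ is fair for $D$, then $p$ is good for $D'=D\cup\{f\}$.*

*Proof.* Let $L',S',U'$ be defined from $D'$. We claim that $L'\subseteq L\cup\{f\}$. Otherwise, let $e$ be the first arc outside $L\cup\{f\}$ that is added to $L'$. At most $|L|+1$ arcs were added before it, so $w(e)\le a^{j-1}b^{|L|+1}\le U$. This contradicts (L4).

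Put $r=|L|+1-|L'|\ge0$. Then $|L\setminus L'|\le r$ and $U'=\gamma b^{-r}U\le U$. Since $S\setminus S'\subseteq(L\setminus L')\cup(L'\setminus S')$, facts (L1) and (L2) give
$$w(S\setminus S')\le\gamma U(1-b^{-r})+\eta U'\le\gamma U-U'+\eta U=(1-\eta)U-U'.$$
By Observation 3.1(i),
$$\mathrm{val}_{D'}(p)\ge\Psi(p,S)-w(S'\setminus S)+w(S')=\mathrm{val}_D(p)-w(S\setminus S')>U'. \qquad ∎$$

**Lemma 3.6.** *If $\Psi_0>a^x$ for an integer $x\ge0$, then the traveler wins against budget $x$, with moves computable in time $|I|^{O(c)}$.*

*Proof.* The start position is good for $D=\emptyset$. The traveler chooses a route as in Lemma 3.4, by a graph search, and follows it until one of two events occurs.

- The adversary announces new delays. The current position was fair, so applying Lemma 3.5 once per new delay shows that it is now good.
- The traveler traverses an arc $e$ of the route that is already delayed. Since the route avoids $L$, the resulting position $e^1$ is good.

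In both cases the traveler chooses a new route by Lemma 3.4. The next arc of the current route is always available, because delays only postpone departures. So the traveler is never stuck, and the play ends at $z$. ∎

**Theorem 3.7.** *Let $0<\varepsilon\le1/2$ and $\alpha=2+\varepsilon$. In time $|I|^{O(\log(1/\varepsilon))}$ we can compute a number $\Psi_0$ with*
$$\beta+1\le\Psi_0\le\alpha^{\beta}.$$
*Within the same time bound, $g_\alpha$-Gap RCG can be solved and there is a $g_\alpha$-navigator.*

*Proof.* Take $c=\lceil\log_2(16/\varepsilon)\rceil$, so that $a\le\alpha$. The left inequality is Lemma 3.3. If $\beta$ is finite, Lemma 3.6 with $x=\beta$ gives $\Psi_0\le a^\beta$.

Hence $\beta>g_\alpha(x)$ implies $\Psi_0>a^x$, and $\beta\le x$ implies $\Psi_0\le a^x$. This solves the gap problem, and Lemma 3.6 provides the navigator. ∎

The proofs use $\delta$ only through the positions $e^1$. The theorem therefore also holds if each arc has its own delay length.

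## 4 The Base 2 is Optimal

We build networks in which the traveler can force exponentially many delays if a given combinatorial problem has a solution, and only linearly many otherwise. A first gadget, the pump, separates $q^2h$ delays from $2^h$ delays, where $q$ is the size of a solution. This suffices for the W[1]-hardness result.

To reach base 2 we must remove the factor $q^2$. We place pumps at the leaves of a binary tree that costs one delay per level. When there is no solution, the adversary will be able to ignore almost all threats inside the pumps.

### 4.1 Construction of the graph $G$

**Switches.** We describe the gadgets in a simpler game. A *switch network* consists of nodes, directed *links*, and *switches*. Each switch $\sigma$ owns an *early node* $\sigma^-$ and a *late node* $\sigma^+$, which are not joined by a link. All other nodes are *plain*, including $s$ and $z$. Each switch has a plain *target* $\mathrm{tar}(\sigma)$. The links, together with all pairs $(\sigma^-,\sigma^+)$ and $(\sigma^+,\mathrm{tar}(\sigma))$, must form an acyclic digraph.

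The traveler starts at $s$, moves along links, wins at $z$, and loses when no move is possible. Three further rules apply.

- When the traveler arrives at $\sigma^-$, the adversary may *set* $\sigma$ at cost 1.
- From $\sigma^-$ the traveler may *wait*, which leads to $\sigma^+$. If $\sigma$ is not set, the traveler may instead *escape* to $\mathrm{tar}(\sigma)$.
- A traveler who enters $\sigma^+$ along a link loses unless $\sigma$ is set.

**Lemma 4.1.** *Given a switch network and an integer $K$, we can construct a temporal graph $G$ in time polynomial in $K$ and the size of the network. For $\delta=1$ and every budget below $K$, the two games have the same winner. Strategies of the adversary translate to $G$ in polynomial time.*

*Proof.* Order the nodes topologically and give the $i$-th node $v$ the time $\tau(v)=(K+3)i$. Each plain node becomes a vertex. Each switch $\sigma$ becomes two vertices $u_\sigma,u'_\sigma$ and two arcs:

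- a *switch arc* from $u_\sigma$ to $u'_\sigma$ with label $\tau(\sigma^+)-2$ and traversal time 1;
- an *escape arc* from $u'_\sigma$ to $\mathrm{tar}(\sigma)$ with label $\tau(\sigma^+)-1$ and arrival time $\tau(\mathrm{tar}(\sigma))-1$.

A link $(v,v')$ becomes $K$ arcs with labels $\tau(v),\dots,\tau(v)+K-1$. Their tail is determined by $v$, and their head and common arrival time by $v'$, as follows.

| node | outgoing links start at | incoming links end at |
|---|---|---|
| plain $v$ | $v$ | $v$, at time $\tau(v)$ |
| $\sigma^-$ | $u_\sigma$ | $u_\sigma$, at time $\tau(\sigma^-)$ |
| $\sigma^+$ | $u'_\sigma$ | $u_\sigma$, at time $\tau(\sigma^+)-1$ |

Setting $\sigma$ corresponds to delaying its switch arc. At $u_\sigma$ at time $\tau(\sigma^-)$, the traveler can take a link of $\sigma^-$ or the switch arc. After the switch arc, the links of $\sigma^+$ are available, and the escape arc is available exactly if the switch arc was not delayed. At $u_\sigma$ at time $\tau(\sigma^+)-1$, all links of $\sigma^-$ have departed, and the switch arc is available exactly if it was delayed earlier.

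So an adversary who delays only switch arcs confines the traveler to the moves of the switch game. Conversely, against a budget below $K$, every link retains an undelayed arc, and a delayed escape arc still arrives by time $\tau(\mathrm{tar}(\sigma))$. The traveler can thus copy any strategy from the switch game. ∎

**Lock gadget.** Let $\Sigma_1,\dots,\Sigma_q$, with $q\ge2$, be nonempty sets with a symmetric *compatibility* relation. A *solution* is a pairwise compatible choice of one element from each set.

A *lock* has a switch $(i,j,u)$ for all distinct $i,j\in[q]$ and $u\in\Sigma_i$. All its switches have the same target. The lock has two tracks, each a sequence of stages that begin and end in plain nodes.

- The *setting track* has a stage for each pair $i<j$. Links lead from the start of the stage to every $(i,j,u)^-$, from there to every $(j,i,v)^-$ with $v$ compatible with $u$, and from there to the end of the stage.
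- The *checking track* has a stage for each $i$. For each $u\in\Sigma_i$, a path of links leads from the start of the stage through all nodes $(i,j,u)^+$ with $j\ne i$ to the end of the stage.

Links from outside enter a track only at its start.

**Observation 4.2.** *The traveler visits fewer than $q^2$ early nodes of a lock. If the traveler passes the checking track from start to end, then a solution exists. Given a solution, the traveler can pass the setting track so that the checking track becomes passable, provided that all visited switches are set.*

*Proof.* Each setting stage is passed at most once, through two switches with compatible elements. Passing the checking track selects one $u_i\in\Sigma_i$ for each $i$ such that all switches $(i,j,u_i)$ are set. These were visited on the setting track, so the $u_i$ are pairwise compatible. Conversely, the traveler can use the elements of a solution on both tracks. ∎

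**Pump gadget.** A *pump* of height $h$ has levels $1,\dots,h$, divided into consecutive *blocks*. Each block has a nonempty set of *states*. For each binary string $\nu$ with $|\nu|<h$, and each state $\omega$ of the block containing level $|\nu|+1$, there is a lock $\Lambda(\nu,\omega)$ on that level. For each string $\nu$ of length $h$ there is a plain node $[\nu]$. The links are as follows.

- A plain entry node links to the setting tracks of all locks on level 1.
- The end of the setting track of $\Lambda(\nu,\omega)$ links to the setting tracks of the locks $\Lambda(\nu0,\omega')$. The end of its checking track links to those of the locks $\Lambda(\nu1,\omega')$. Within a block we require $\omega'=\omega$; between blocks, $\omega'$ is arbitrary. On level $h$, these links lead to $[\nu0]$ and $[\nu1]$ instead.
- The node $[\nu01\cdots1]$, with zero or more trailing ones, links to the checking tracks of all locks $\Lambda(\nu,\omega)$. The node $[1\cdots1]$ is a dead end.

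The targets lie outside the pump. For a topological order, list recursively the setting tracks of $\nu$, everything belonging to $\nu0$ and its extensions, the checking tracks of $\nu$, and everything belonging to $\nu1$ and its extensions.

**Lemma 4.3.** *(a) If there is no solution, the traveler enters at most one setting track per level, and the tracks entered within one block have the same state.*

*(b) Suppose that there is a solution, and choose one state per block. Against any budget below $2^h$, the traveler can escape to the target of a lock with a chosen state.*

*Proof.* (a) From the setting track of $\Lambda(\nu,\omega)$, the traveler can escape, continue to $\nu0$, or wait and follow the rest of the checking track towards $\nu1$. Each continuation increases the level and preserves the state within a block. From a node $[\nu]$ the traveler can only enter a checking track at its start, and loses there by Observation 4.2.

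(b) The traveler uses only the chosen states and escapes at the first switch that is not set. Suppose that all visited switches are set. By induction on $h-|\nu|$, a traveler entering $\nu$ can visit a lock for $\nu$ and for each of its extensions of length below $h$, and finish at $[\nu1\cdots1]$. Indeed, the traveler passes the setting track of $\nu$, handles $\nu0$, passes the checking track of $\nu$, and handles $\nu1$. In total, at least $2(2^h-1)\ge2^h$ switches are set, which exceeds the budget. ∎

**Local assignments.** Let $q$ be a prime, and let $\varphi$ be a 3-CNF formula whose number $M$ of clauses is divisible by $q^{20}$. Distribute the clauses evenly over the points of $\mathbb F_q^{20}$. This space has $T$ affine hyperplanes, where $q^{20}\le T\le2q^{20}$.

Let $A_i$ be the set of the $M/q$ clauses on the $i$-th hyperplane. Let $\Gamma_i$ be the set of assignments to the variables of $A_i$ that satisfy $A_i$, so $|\Gamma_i|\le2^{3M/q}$. We assume that all $\Gamma_i$ are nonempty, since otherwise $\varphi$ is unsatisfiable. Two partial assignments are *compatible* if they agree on their common variables.

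**Lemma 4.4.** *Suppose that every assignment falsifies at least $\xi M$ clauses, and that $q>\max\{12,2/\xi\}$. For any choice of $\omega_i,\omega'_i\in\Gamma_i$ for $i\in[T]$, there are at most $T^2/q^3$ pairs $(i,j)$ such that $\omega_i$ and $\omega'_j$ are compatible.*

*Proof.* Two distinct hyperplanes are disjoint or share a $1/q^2$ fraction of the points. So, among $r$ distinct hyperplanes, the number containing a random point has mean $r/q$ and variance at most $r/q$. Chebyshev's inequality gives:

$(*)$ The sets $A_i$ of any $r$ distinct indices leave at most $qM/r$ clauses uncovered.

Suppose that the lemma fails. Let $J_i$ be the set of all $j$ such that $\omega'_j$ is compatible with $\omega_i$. Call $i$ *heavy* if $|J_i|\ge T/(2q^3)$. At least $T/(2q^3)$ indices are heavy.

Let $Z(j,j')$ be the set of clauses containing a variable to which $\omega'_j$ and $\omega'_{j'}$ give different values. Call $(j,j')$ *bad* if $|Z(j,j')|>M/q^5$. If $j,j'\in J_i$, then $A_i$ is disjoint from $Z(j,j')$. By $(*)$, a bad pair therefore lies in fewer than $q^6$ of the sets $J_i$. By averaging, there is a heavy $i$ such that $J_i$ contains at most $2q^9T$ bad ordered pairs.

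Draw $q^2$ indices independently and uniformly from this $J_i$. Two given draws are equal or form a bad pair with probability at most
$$(T+2q^9T)\cdot\frac{4q^6}{T^2}\le\frac{12}{q^5}.$$
There are fewer than $q^4$ pairs of draws and $q>12$. Hence there exist $q^2$ distinct indices without a bad pair.

Give each variable its value in any one of the corresponding assignments $\omega'_j$ that defines it, and an arbitrary value if none does. A falsified clause lies in none of the corresponding sets $A_j$, or in one of the sets $Z(j,j')$. Thus at most $M/q+q^4M/q^5<\xi M$ clauses are falsified, a contradiction. ∎

**Slots.** The traveler will keep $T$ set switches in reserve, one per *slot*, and the adversary will decide which of them is used next. We schedule the slots so that every such decision leaves the traveler a long journey.

For a vector $o$ of $T$ nonnegative integers define
$$F_0(o)=1+\min o,\qquad F_j(o)=F_{j-1}(o'),$$
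where $o'$ arises from $o$ by replacing its first smallest entry by $F_{j-1}(o)$. By induction, $F_j(o)>\min o$.

**Lemma 4.5.** *For $h=T^2$ we have $F_h(0,\dots,0)\ge2^h(2T)^{-T}$.*

*Proof.* Let $\zeta=1/T$. If exactly $n$ entries of $o$ are at least $y$, give the integer $y\ge1$ weight $\zeta^n$ when $n<T$, and weight 0 when $n=T$. Let $\Phi_o(v)$ be the total weight of $1,\dots,v$. We show by induction that, for all $o$,
$$\Phi_o(F_j(o))\ge\zeta^{T-1}(2-\zeta)^j.$$
For $j=0$, the integer $1+\min o$ alone has enough weight.

For $j>0$, put $v=F_{j-1}(o)$, $v'=F_{j-1}(o')=F_j(o)$, and $W=\zeta^{T-1}(2-\zeta)^{j-1}$. By induction, $\Phi_o(v)\ge W$ and $\Phi_{o'}(v')\ge W$. Passing from $o$ to $o'$ multiplies the weight of each $y\le v$ by at most $\zeta$ and leaves the other weights unchanged. If $v'\ge v$, then
$$\Phi_o(v')\ge\Phi_{o'}(v')+(1-\zeta)\Phi_o(v)\ge(2-\zeta)W.$$
If $v'<v$, then $\Phi_o(v')\ge W/\zeta\ge(2-\zeta)W$. This completes the induction.

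For the zero vector we have $\Phi_o(v)=v$. The lemma follows because $(1-\frac1{2T})^T\ge\frac12$. ∎

Fix $h=T^2$. We label each binary string $\nu$ of length at most $h$ with a vector $o(\nu)$, and write $F(\nu)=F_{h-|\nu|}(o(\nu))$. The empty string gets the zero vector. For $|\nu|<h$, let $\mathrm{slot}(\nu)$ be the index of the first smallest entry of $o(\nu)$. Put $o(\nu1)=o(\nu)$, and obtain $o(\nu0)$ from $o(\nu)$ by replacing that entry by $F(\nu1)$. Then $F(\nu0)=F(\nu)$.

A string $\ell$ of length $h$ is a *leaf*. The *holder* of slot $j$ at $\ell$ is the longest $\mu$ such that $\mathrm{slot}(\mu)=j$ and $\mu0$ is a prefix of $\ell$. If it exists, then $o(\ell)_j=F(\mu1)$. Otherwise $o(\ell)_j=0$.

**Tree gadget.** We now assemble the network for $\varphi$. It has a plain node $\langle\nu\rangle$ for each string of length at most $h$, and $s$ is the node of the empty string. For $|\nu|<h$ and $\omega\in\Gamma_{\mathrm{slot}(\nu)}$ there is a *tree switch* $(\nu,\omega)$ with target $z$, and there are links
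$$\langle\nu\rangle\to(\nu,\omega)^-\to\langle\nu0\rangle,\qquad(\nu,\omega)^+\to\langle\nu1\rangle .$$

For each leaf $\ell$, the node $\langle\ell\rangle$ is the entry of a separate pump of height $h$, specified as follows.

- Its locks use as $\Sigma_1,\dots,\Sigma_q$ the sets $\Gamma_i$ of $q$ parallel hyperplanes. These partition the clauses, so a solution exists if and only if $\varphi$ is satisfiable.
- Its levels are the pairs $(i,j)\in[T]^2$ in lexicographic order. The levels with the same $i$ form a block with state set $\Gamma_i$.
- The locks on level $(i,j)$ with state $\omega$ have a plain target $\langle\ell,i,j,\omega\rangle$. If slot $j$ has a holder $\mu$ at $\ell$, this target links to all $(\mu,\omega')^+$ with $\omega'$ compatible with $\omega$. Otherwise it is a dead end.

For a topological order, list recursively $\langle\nu\rangle$, the early nodes of $\nu$, the subtree of $\nu0$, the late nodes of $\nu$, and the subtree of $\nu1$. At a leaf, list the pump and then its targets. The node $z$ comes last.

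Let $G$ be the temporal graph given by Lemma 4.1 with $K=2^h$, and let $x=h+\lfloor h/q\rfloor<K$. The construction takes time $2^{O(h+M/q)}$.

### 4.2 Proving the lower bounds

**Lemma 4.6.** *If $\varphi$ is satisfiable, then $\beta\ge2^h(2T)^{-T}-1$.*

*Proof.* Consider a budget below this bound. Let $\omega^*_i\in\Gamma_i$ be the restrictions of one satisfying assignment.

At $\langle\nu\rangle$ with $|\nu|<h$, the traveler visits the switch $(\nu,\omega^*_{\mathrm{slot}(\nu)})$. If it is not set, the traveler escapes to $z$, and otherwise continues to $\langle\nu0\rangle$. At a leaf $\ell$, the traveler uses Lemma 4.3(b) to reach some target $\langle\ell,i,j,\omega^*_i\rangle$. If slot $j$ has a holder $\mu$, the traveler continues through $(\mu,\omega^*_j)^+$ to $\langle\mu1\rangle$.

These moves preserve the following invariant: at $\langle\nu\rangle$, the switch $(\mu,\omega^*_{\mathrm{slot}(\mu)})$ is set for every prefix $\mu0$ of $\nu$. So the move through the late node is safe, and the traveler can lose only at a slot without a holder.

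Suppose that this happens, after visiting the leaves $\ell_1,\dots,\ell_r$. Then $F(\ell_1)=F_h(0,\dots,0)$ and $F(\ell_r)=1$. If the traveler leaves $\ell_k$ through slot $j$ with holder $\mu$, then
$$F(\ell_{k+1})=F(\mu1)=o(\ell_k)_j\ge F(\ell_k)-1.$$
Hence $r\ge F_h(0,\dots,0)$. The traveler has passed the late nodes of $r-1$ distinct set tree switches. By Lemma 4.5, this exceeds the budget. ∎

**Lemma 4.7.** *Under the assumptions of Lemma 4.4, the adversary wins with budget $x$, by a rule computable in time polynomial in the size of $G$.*

*Proof.* The adversary sets every visited tree switch. The traveler then cannot escape before reaching a first leaf $\ell$, and this costs $h$.

For each slot $j$ with a holder $\mu$ at $\ell$, exactly one switch $(\mu,\omega'_j)$ is set. For the other slots choose $\omega'_j\in\Gamma_j$ arbitrarily. In the pump, the adversary sets a visited switch on level $(i,j)$ with state $\omega$ if and only if $\omega$ is compatible with $\omega'_j$.

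Any escape now leads to a target that is a dead end or links only to late nodes of unset switches. The pump has no other exit, so the traveler loses.

By Lemma 4.3(a), the traveler enters at most one setting track per level and uses a single state $\omega_i$ in block $i$. Choose $\omega_i$ arbitrarily for the blocks not reached. By Lemma 4.4, switches are set on at most $h/q^3$ levels, and each level costs less than $q^2$. The total cost is at most $h+\lfloor h/q\rfloor$. ∎

A single pump already gives the first lower bound.

**Theorem 4.8.** *Let $g\colon\mathbb N\to\mathbb N$ be computable, with $g(x)\ge x$ and $g(x)=2^{o(x)}$. Then $g$-Gap RCG is W[1]-hard with respect to $x$. In particular, so is RCG. Unless FPT = W[1], no $g$-navigator runs in time $f(x)\cdot|I|^{O(1)}$ for a computable $f$.*

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard with respect to the number $q$ of color classes [Fe09]. Let the $\Sigma_i$ be the color classes, and let adjacent vertices be compatible. Compute the least $h\ge1$ with $g(q^2h)<2^h$. It exists and depends only on $q$.

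Take one pump of height $h$ with a single block and a single state, with entry $s$ and all targets equal to $z$. Put $x=q^2h$ and apply Lemma 4.1 with $K=2^h$. This takes fixed-parameter time.

If there is a multicolored clique, Lemma 4.3(b) gives $\beta\ge2^h>g(x)$. Otherwise, by Lemma 4.3(a), the adversary wins with budget $x$ by setting every visited switch.

Given a $g$-navigator, we simulate one play against the adversary who sets every visited switch while the budget lasts. The navigator wins this play if and only if there is a multicolored clique. ∎

For the second bound we use the quasilinear PCP theorem of Dinur [Di07], which builds on [BS08]. It provides a constant $\xi_0>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with $N(\log N)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment falsifies at least a $\xi_0$ fraction of the output clauses.

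**Theorem 4.9.** *Assume SH and let $1<\alpha<2$. Then there is neither an algorithm for $g_\alpha$-Gap RCG nor a $g_\alpha$-navigator that runs in polynomial time, or even in time $2^{x^{O(1)}}|I|^{O(1)}$.*

*Proof.* Suppose that one of them runs in time $O(2^{x^C}|I|^C)$ for an integer $C\ge1$, and put $\kappa=1/(80C)$. Given a 3-CNF formula with $N$ clauses, apply the PCP theorem to obtain a formula with $M_0$ clauses. We may assume that $M_0$ exceeds any fixed constant.

Choose a prime $q$ with $M_0^\kappa\le q\le2M_0^\kappa$. Add fewer than $q^{20}\le M_0$ duplicate clauses to obtain a formula $\varphi$ whose number $M$ of clauses is divisible by $q^{20}$. If $\varphi$ is unsatisfiable, it meets the assumptions of Lemma 4.4 with $\xi=\xi_0/2$. Construct $G$ and $x$ as in Section 4.1.

If $\varphi$ is unsatisfiable, then $\beta\le x$ by Lemma 4.7. If $\varphi$ is satisfiable, then Lemma 4.6 gives
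$$\beta\ge2^{\,h-\sqrt h\,\log_2(2\sqrt h)}-1>g_\alpha(x)$$
for large $q$, because $x\le(1+1/q)h$ and $\alpha<2$. An algorithm for the gap problem therefore decides satisfiability. So does a navigator, which we run against the adversary who follows the rule of Lemma 4.7 while the budget lasts.

Finally, $x\le2h=O(q^{40})$, so $x^C=O(\sqrt M)$. The total running time is
$$2^{O(\sqrt M+M/q)}=2^{O(M^{1-\kappa})}\le2^{O(N^{1-\kappa/2})},$$
which contradicts SH. ∎

NP-hardness is not to be expected here. Fix $\alpha>1$. If $\alpha^x\ge m$, then the gap problem is solved by testing whether $\beta=\infty$, which Theorem 3.7 does. Otherwise $x=O(\log m)$, and the exact algorithm of [De23] runs in quasipolynomial time.

## 5 Conclusion

If some strategy withstands $r$ delays, then for every fixed $\varepsilon>0$ a polynomial-time traveler withstands $\lfloor(1-\varepsilon)\log_2r\rfloor$ delays. Under SH, the factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.

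Three questions remain. First, can guarantee exactly $2^x$ be achieved in polynomial time? Second, for algorithms with an arbitrary dependence on $x$, we exclude only guarantees $2^{o(x)}$. Does FPT ≠ W[1] exclude every base below 2? Third, our reductions use deeply nested returns to stations at which a delayed train is still waiting. It would be useful to know which guarantees are possible in timetables that limit this nesting.
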